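# A Short Proof of a Corrected Stability Criterion for Safety-Critical Control with Multiple Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers that enforce safety through a Quadratic Program (QP) with Control Barrier Functions (CBFs) can create equilibrium points on the boundary of the safe set. Reis, Carvalho and Aguiar stated that the sign of one quadratic form decides the stability of these points. This letter shows that both halves of that statement are false, and gives a short proof of a corrected theorem. The setting is the one their analysis requires: smooth data, independent active constraints, positive class $\mathcal K$ slopes, and a closed loop differentiable at the equilibrium. The corrected test decides every hyperbolic equilibrium, and becomes a sign test under a symmetry condition. Its proof uses no explicit formula for the multipliers or for the closed-loop Jacobian. For gradient nominal dynamics, isolated degenerate equilibria away from the goal are also classified.

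## I. INTRODUCTION

An autonomous system is expected to reach its goal (liveness) without leaving a prescribed set (safety). Two common designs pursue both aims by solving a QP at each state. The safety filter alters a nominal input as little as the CBF constraints allow. The CLF-CBF controller [2] combines these constraints with a relaxed Control Lyapunov Function (CLF) constraint.

Both designs can produce deadlocks. In [11], the CLF-CBF controller is shown to create asymptotically stable equilibria on the safe set boundary, and these are studied further in [10], [13]. In [3], [7], the Jacobian of a safety filter with one CBF is computed, and one of its eigenvalues is identified as minus the class $\mathcal K$ slope. In [9], for safety filters with linear dynamics and several affine constraints, the remaining eigenvalues are identified as invariant zeros. In [1], isolated constrained minimizers are shown to be stable for a gradient flow filtered by CBFs.

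In [12], Reis, Carvalho and Aguiar treat both designs together, for nonlinear systems with several CBFs. Their main result, Theorem 3, is a sign test for the stability of boundary equilibria. Its argument inverts the block system for the multipliers, differentiates the solution, and assembles the Jacobian from projection-type matrices. It then changes basis twice and constructs a Chetaev function.

**That theorem is false as stated, so no proof of it can be given.** This letter proves a corrected version in the same generality, by a shorter route. Specifically, it:

- Derives a spectral criterion and corrected sign tests under Assumption II.1, which the Jacobian formula of [12] already presupposes. Drift and underactuation are allowed (Theorem 1).
- Identifies cases in which the test of [12] is valid (Corollary 1).
- Proves a complete stable/unstable alternative for isolated equilibria away from the goal, when the nominal dynamics are a gradient field (Theorem 2).
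- Refutes both halves of the original statement, with examples showing that each correction is needed (Section III-D).

The main step is to substitute the optimal slack into the dynamics and leave the resulting equation implicit. Linearizing optimality conditions is classical in sensitivity analysis [5], and a related controller with the CLF constraint moved into the cost appears in [8]. The closest earlier result to Theorem 1 is [9, Cor. 1], which is proved from the explicit closed-loop matrix of the linear safety filter.

## II. PRELIMINARIES

*Notation:* The standard basis vectors are $e_1,\dots,e_n$, and $\nabla^2$ denotes the Hessian. For a matrix, $X>0$ means symmetric and positive definite. A matrix is Hurwitz if all its eigenvalues have negative real part. A dot denotes the derivative along the closed loop.

### A. QP-Based Controllers

Consider $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and safe set $\mathcal C=\{x: h_i(x)\ge0,\ i=1,\dots,N\}$. The controller of [12] is

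$$
\begin{aligned}
(u^\star,\delta^\star)=\operatorname*{argmin}_{(u,\delta)}\ &\tfrac12(u-u_{nom})^{\mathsf T}H(u-u_{nom})+\tfrac12p\delta^2\\
\text{s.t. }\ &\nabla V^{\mathsf T}(f+gu)+\gamma(V)\le\delta,\\
&\nabla h_i^{\mathsf T}(f+gu)+\alpha_i(h_i)\ge0,\quad i=1,\dots,N.
\end{aligned}\tag{1}
$$

Here $H(x)>0$, $p>0$, $\gamma$ is of class $\mathcal K$, and each $\alpha_i$ is of extended class $\mathcal K_\infty$. The function $V\ge0$ is either a CLF or identically zero. The choice $V\equiv0$ gives the safety filter, and $u_{nom}\equiv0$ gives the CLF-CBF controller. Throughout, $f,g,H,u_{nom},\gamma,\alpha_i$ are $C^1$, and $V,h_i$ are $C^2$.

Define

$$
f_{cl}=f+gu^\star,\qquad f_{nom}=f+gu_{nom},\qquad G=gH^{-1}g^{\mathsf T}.
$$

Problem (1) is strictly convex with affine constraints, so its KKT conditions are necessary and sufficient. The CLF multiplier equals $p\delta^\star$, and the conditions give

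$$
f_{cl}=f_{nom}-p\delta^\star G\nabla V+G\sum_i\lambda_i\nabla h_i,\tag{2}
$$

$$
\delta^\star=\max\{0,\ \gamma(V)+\nabla V^{\mathsf T}f_{cl}\},\tag{3}
$$

$$
s_i:=\nabla h_i^{\mathsf T}f_{cl}+\alpha_i(h_i)\ge0,\qquad\lambda_i\ge0,\qquad\lambda_is_i=0.\tag{4}
$$

### B. Boundary Equilibrium Points

Let $f_{cl}(x_e)=0$. By (4), $x_e\in\mathcal C$, and the CBF constraints active at $x_e$ are indexed by $\mathcal A=\{i:h_i(x_e)=0\}$. As in [12], let $r=|\mathcal A|$ satisfy $1\le r<n$. Let $U(x)\in\mathbb R^{n\times r}$ have columns $\nabla h_i(x)$, $i\in\mathcal A$, and put

$$
f_{\mathcal A}(x,\lambda)=f_{nom}-p\gamma(V)G\nabla V+GU\lambda .
$$

By (2)–(4), the vector $\lambda_e\in\mathbb R^r_{\ge0}$ of active multipliers satisfies $f_{\mathcal A}(x_e,\lambda_e)=0$. Write

$$
J=\frac{\partial f_{\mathcal A}}{\partial x}(x_e,\lambda_e),\qquad\mathcal T=\ker U(x_e)^{\mathsf T}.
$$

**Assumption II.1.**

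- (A1) The matrix $g^{\mathsf T}U$ has rank $r$ at $x_e$.
- (A2) $\Lambda'=\operatorname{diag}\{\alpha_i'(0)\}_{i\in\mathcal A}>0$.
- (A3) The field $f_{cl}$ is differentiable at $x_e$, with Jacobian $J_{cl}$.

**Remark II.1.** All three conditions are used in the statement of [12, Lemma 1], whose hypotheses Theorem 3 there inherits. That lemma takes $\Lambda'>0$ and gives a formula for $J_{cl}$. The formula inverts an $r\times r$ matrix with right factor $g^{\mathsf T}U$, which forces (A1).

The statement under examination is the following.

**Claim ([12, Theorem 3]).** *The point $x_e$ is unstable when $v^{\mathsf T}Jv>0$ for some $v\in\mathcal T$, and stable when there is no such $v$.*

Two textbook stability results are used.

*Lyapunov's indirect method* [4, Ch. 13, Thms. 1.1 and 1.2]. Let a vector field be continuous near an equilibrium and (Fréchet) differentiable at it. The equilibrium is asymptotically stable if the Jacobian is Hurwitz, and unstable if the Jacobian has an eigenvalue with positive real part.

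*Barbalat's lemma* [6, Lemma 8.2], needed only for Theorem 2. A uniformly continuous function on $[0,\infty)$ whose integral converges tends to zero.

## III. CLOSED-LOOP SYSTEM ANALYSIS

### A. Implicit Form of the Closed Loop

The effect of the slack variable is carried by the matrix

$$
E(x)=I_n+p\,G\nabla V\nabla V^{\mathsf T}.
$$

Under (A1) we have $U^{\mathsf T}GU>0$, so $U$ and $GU$ have rank $r$ near $x_e$.

**Lemma 1 (Implicit Closed Loop).** *Under (A1), the field $f_{cl}$ and the multipliers $\lambda=(\lambda_i)_{i\in\mathcal A}$ are defined and continuous near $x_e$, and*

$$
Ef_{cl}=f_{\mathcal A}(x,\lambda_e)+GU(\lambda-\lambda_e)+o(\|x-x_e\|).\tag{5}
$$

*The remainder vanishes near $x_e$ if $V(x_e)>0$ or $V\equiv0$.*

*Proof.* By (A1), a small change of $u^\star(x_e)$ and a large $\delta$ satisfy all constraints strictly at $x_e$, hence on a neighborhood. There the minimizer of (1) exists, is unique and is locally bounded. If $x_k\to x$ in this neighborhood, any limit point of the minimizers is feasible at $x$ and costs no more than any strictly feasible point. Such points are dense in the feasible set, so the limit is the minimizer at $x$. Thus $f_{cl}$ and $\delta^\star$ are continuous. It follows that $s_j>0$ and $\lambda_j=0$ near $x_e$ for $j\notin\mathcal A$. Since $GU$ has rank $r$, (2) determines $\lambda$ continuously.

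Let $\eta=\gamma(V)+\nabla V^{\mathsf T}f_{cl}$. Substituting (3) into (2) gives (5) with remainder $p\min\{0,\eta\}G\nabla V$. This is zero if $V\equiv0$. It is zero near $x_e$ if $V(x_e)>0$, because then $\eta(x_e)>0$. If $V(x_e)=0$, then $x_e$ minimizes $V$, so $\nabla V=O(\|x-x_e\|)$ while $\eta\to0$. ∎

Let the columns of $Z,W\in\mathbb R^{n\times(n-r)}$ be bases of $\mathcal T=\ker U^{\mathsf T}$ and of $\ker U^{\mathsf T}G$, respectively. With all matrices evaluated at $x_e$, define

$$
M=W^{\mathsf T}EZ,\qquad K=W^{\mathsf T}JZ.\tag{6}
$$

**Lemma 2.** *Under (A1), $M$ is invertible, and $W$ can be chosen so that $M>0$.*

*Proof.* Let $v\in\mathcal T$ satisfy $W^{\mathsf T}Ev=0$. Then $Ev=GU\mu$ for some $\mu$, so $v=Gy$ with $y=U\mu-p(\nabla V^{\mathsf T}v)\nabla V$. Since $U^{\mathsf T}v=0$,

$$
0\le y^{\mathsf T}Gy=y^{\mathsf T}v=-p(\nabla V^{\mathsf T}v)^2\le0 .
$$

As $G$ is positive semidefinite, $v=Gy=0$. Hence $M$ is invertible, and replacing $W$ by $WM^{-\mathsf T}$ turns $M$ into the identity. ∎

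**Remark III.1.** Given (A1), condition (A3) holds whenever all entries of $\lambda_e$ are positive and either $V(x_e)>0$ or $V\equiv0$. Indeed, (4) then gives $s_i=0$ near $x_e$ for $i\in\mathcal A$. Together with (5), this reads

$$
\begin{bmatrix}E&-GU\\U^{\mathsf T}&0\end{bmatrix}
\begin{bmatrix}f_{cl}\\\lambda\end{bmatrix}
=\begin{bmatrix}f_{\mathcal A}(x,0)\\-(\alpha_i(h_i))_{i\in\mathcal A}\end{bmatrix}.
$$

The coefficients are $C^1$, and the matrix is invertible at $x_e$ by Lemma 2. Hence $f_{cl}$ is $C^1$ near $x_e$.

### B. Stability of Boundary Equilibrium Points

We can now prove the main result.

**Theorem 1 (Corrected Stability Criterion).** *Under Assumption II.1,*

$$
\det(zI_n-J_{cl})=\det(zI_r+\Lambda')\,\det(zI_{n-r}-M^{-1}K),\tag{7}
$$

*and the following hold.*

**(i)** *If $M^{-1}K$ is Hurwitz, $x_e$ is asymptotically stable. If it has an eigenvalue with positive real part, $x_e$ is unstable.*

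*Choose $W$ so that $M>0$. Then:*

**(ii)** *If $\xi^{\mathsf T}K\xi<0$ for all $\xi\ne0$, $x_e$ is asymptotically stable.*

**(iii)** *If $K$ is symmetric and $\xi^{\mathsf T}K\xi>0$ for some $\xi$, $x_e$ is unstable.*

*Proof.* For $i\in\mathcal A$, the function $s_i$ is nonnegative near $x_e$ and zero at $x_e$, so its derivative vanishes there. Since $f_{cl}(x_e)=0$, this says

$$
U^{\mathsf T}J_{cl}=-\Lambda'U^{\mathsf T}.\tag{8}
$$

Next, put $x=x_e+tv$ in (5), divide by $t$ and let $t\to0$. The term $GU(\lambda-\lambda_e)/t$ tends to $EJ_{cl}v-Jv$. Since $GU$ is continuous with full column rank, this limit lies in the image of $GU$ at $x_e$, which $W^{\mathsf T}$ annihilates. As $v$ is arbitrary,

$$
W^{\mathsf T}EJ_{cl}=W^{\mathsf T}J.\tag{9}
$$

By (8), $J_{cl}$ maps $\mathcal T$ into itself, and acts on $\mathbb R^n/\mathcal T$ as $-\Lambda'$ in the coordinates $U^{\mathsf T}v$. Write $J_{cl}Z=ZR$. Multiplying (9) on the right by $Z$ gives $MR=K$, which proves (7). Part (i) follows from (A2) and Lyapunov's indirect method.

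For (ii), an eigenpair $K\xi=zM\xi$ satisfies $\operatorname{Re}z=\operatorname{Re}(\xi^*K\xi)/(\xi^*M\xi)<0$. For (iii), the maximum of the Rayleigh quotient $\xi^{\mathsf T}K\xi/\xi^{\mathsf T}M\xi$ is a positive eigenvalue of $M^{-1}K$. In both cases (i) applies. ∎

**Remark III.2.** Identity (8) appears in [12, Remark III.2], where it is deduced from the Jacobian formula. Obtaining it first, from the minimality of $s_i$, is what makes that formula unnecessary. No information is lost, since (8) and (9) determine $J_{cl}$ by Lemma 2.

The Claim tests $Z^{\mathsf T}JZ$, whereas stability is governed by $W^{\mathsf T}JZ$. In the following cases the correct test needs no choice of bases.

**Corollary 1.** *Under Assumption II.1, define $Q$ at $x_e$ in any of these cases:*

- **(a)** *if $G$ is invertible, $Q=G^{-1}J$;*
- **(b)** *if there is a scalar $\beta$ with $Gv=\beta v$ for all $v\in\mathcal T$, $Q=J$;*
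- **(c)** *if $G$ is invertible and $f_{nom}\equiv0$, $Q=\sum_{i\in\mathcal A}\lambda_{e,i}\nabla^2h_i-p\gamma(V)\nabla^2V$.*

*If $v^{\mathsf T}Qv<0$ for all nonzero $v\in\mathcal T$, then $x_e$ is asymptotically stable. If $Z^{\mathsf T}QZ$ is symmetric and $v^{\mathsf T}Qv>0$ for some $v\in\mathcal T$, then $x_e$ is unstable. Symmetry is automatic in case (c), and whenever $r=n-1$.*

*Proof.* It suffices to find $W$ with $M>0$ and $K=Z^{\mathsf T}QZ$. In case (a), take $W=G^{-1}Z$, so that $M=Z^{\mathsf T}(G^{-1}+p\nabla V\nabla V^{\mathsf T})Z$. In case (b), take $W=Z$, so that $M=Z^{\mathsf T}(I_n+p\beta\nabla V\nabla V^{\mathsf T})Z$ with $\beta\ge0$.

In case (c), $f_{\mathcal A}(x,\lambda_e)=GF$, where $F=U\lambda_e-p\gamma(V)\nabla V$ vanishes at $x_e$. Therefore

$$
G^{-1}J=\frac{\partial F}{\partial x}(x_e)=Q-p\gamma'(V)\nabla V\nabla V^{\mathsf T}.
$$

Moreover $Z^{\mathsf T}\nabla V=0$. This follows from $F(x_e)=0$ if $V(x_e)>0$, and from $\nabla V(x_e)=0$ otherwise. So (c) reduces to (a). ∎

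Case (b) recovers the test in the Claim, subject to symmetry and strict signs. Case (c) justifies, for strict signs, the comparison of CBF and CLF curvatures with which [12] closes.

### C. Degenerate Equilibrium Points

The Claim gives a verdict even when the linearization is inconclusive. For gradient nominal dynamics, a complete alternative of this kind does hold at isolated equilibria. The proof adapts the exact penalty Lyapunov function used for the safe gradient flow [1], together with the transformed CLF $\int_0^V\gamma$ of [10]. It needs neither (A2) nor (A3), and is independent of Theorem 1.

**Theorem 2 (Gradient Dynamics).** *Assume (A1), that $x_e$ is an isolated equilibrium, and that $V(x_e)>0$ or $V\equiv0$. Suppose $f_{nom}=-G\nabla\Psi$ near $x_e$ for a $C^1$ function $\Psi$, and set*

$$
\Phi=\Psi+p\int_0^{V}\gamma(\tau)\,d\tau .
$$

*Then $x_e$ is asymptotically stable if it is a local minimizer of $\Phi$ on $\mathcal C$, and unstable if it is not.*

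*Proof.* Normalize $\Phi(x_e)=0$. Choose a closed ball $\mathcal B$ about $x_e$ that contains no other equilibrium, on which Lemma 1 holds with zero remainder and $h_j>0$ for $j\notin\mathcal A$.

By (5), $f_{cl}=Gy$ with $y=-\nabla\Phi-p\dot V\nabla V+U\lambda$. Expanding $y^{\mathsf T}f_{cl}$ and using (4) gives

$$
\dot\Phi=-y^{\mathsf T}Gy-p\dot V^2-\sum_{i\in\mathcal A}\lambda_i\alpha_i(h_i).
$$

Let $P=\sum_{i\in\mathcal A}\max\{0,-h_i\}$ and $L=\Phi+\kappa P$, where $\kappa$ exceeds every $\lambda_i$ on $\mathcal B$. Along any solution in $\mathcal B$, (4) gives $\dot P\le\sum_{h_i<0}\alpha_i(h_i)$ almost everywhere. Hence, for some $c>0$,

$$
\dot L\le-y^{\mathsf T}Gy\le-c\|f_{cl}\|^2\quad\text{almost everywhere}.\tag{10}
$$

If a solution stays in $\mathcal B$, then (10) and Barbalat's lemma give $f_{cl}(x(t))\to0$. Thus $x(t)\to x_e$, and in particular $L(x(0))\ge0$.

**Case 1.** Suppose $x_e$ is not a local minimizer. Then $\mathcal C$ contains points arbitrarily close to $x_e$ with $L=\Phi<0$. Solutions from these points must leave $\mathcal B$, so $x_e$ is unstable.

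**Case 2.** Suppose $x_e$ is a local minimizer. By (A1), the functions $h_i$, $i\in\mathcal A$, are part of a local coordinate system. Setting the negative ones to zero moves $x$ a distance $O(P(x))$ to a point of $\mathcal C$. Since $\Phi$ is locally Lipschitz, $L\ge0$ near $x_e$ once $\kappa$ is large. Equality at a nearby $x\ne x_e$ is impossible, because (10) would make $L$ negative along a solution from $x$. So $L$ is locally positive definite and nonincreasing, and $x_e$ is stable. Nearby solutions stay in $\mathcal B$ and therefore converge to $x_e$. ∎

When $f_{nom}\equiv0$, one can take $\Psi=0$. The condition is then that $x_e$ locally minimizes $V$ on $\mathcal C$.

### D. Counterexamples to the Claim

Both examples use $f=0$, $H=I$, $p=1$, $\alpha(\tau)=\tau$, an invertible constant $g$, and the single barrier

$$
h(x)=x_2-1+\tfrac a2(x_1+4x_2-4)^2,\qquad a\ge\tfrac12 .
$$

The unsafe set is convex, and the origin is safe because $h(0)=8a-1>0$. The gradient of $h$ never vanishes, so $h$ is a CBF and (1) is feasible everywhere. At $x_e=e_2$ we have $h=0$ and $\nabla h=e_2$. In both examples $\lambda_e=1$, so Assumption II.1 holds by Remark III.1.

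**Example 1 (CLF-CBF controller).** Let $n=2$, $u_{nom}=0$, $V=\frac12\|x\|^2$ and $\gamma(\tau)=2\tau$. For $\sigma\in\{1,-1,0\}$, take

$$
a=1-\frac\sigma2,\qquad
g=\begin{bmatrix}1&0\\\sigma&1\end{bmatrix},\qquad
G=\begin{bmatrix}1&\sigma\\\sigma&1+\sigma^2\end{bmatrix}.
$$

The KKT conditions hold at $x_e$ with $(u,\delta,\lambda)=(0,1,1)$, so $x_e$ is an equilibrium, and $\mathcal T$ is spanned by $e_1$. From $f_{\mathcal A}(x,1)=G(\nabla h-\|x\|^2x)$ we get $Je_1=G\,(a-1,\ 4a)^{\mathsf T}$. With $Z=e_1$ and $W=G^{-1}e_1$,

$$
e_1^{\mathsf T}Je_1=a-1+4a\sigma,\qquad M^{-1}K=\frac{a-1}{1+\sigma^2}.
$$

| $\sigma$ | $e_1^{\mathsf T}Je_1$ | Verdict of the Claim | Eigenvalues of $J_{cl}$ | Actual behavior |
|---|---|---|---|---|
| $1$ | $3/2$ | unstable | $-1,\ -1/4$ | asymptotically stable |
| $-1$ | $-11/2$ | stable | $-1,\ 1/4$ | unstable |
| $0$ | $0$ | stable | $-1,\ 0$ | unstable |

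The first two rows follow from Theorem 1. Theorem 2 confirms them and gives the third. To apply it, parametrize the boundary by $x(\theta)=(\theta+2a\theta^2,\ 1-\frac a2\theta^2)$, so that

$$
V(x(\theta))=\tfrac12+\tfrac\sigma4\theta^2+2a\theta^3+\tfrac{17}8a^2\theta^4 .
$$

An equilibrium near $x_e$ has $\lambda>0$ and $\gamma(V)\nabla V=\lambda\nabla h$. It therefore lies on the boundary, at a critical point of this polynomial, so $x_e$ is isolated. The value $\theta=0$ is not a local minimum for $\sigma\in\{-1,0\}$. For $\sigma=1$ it is, and $x_e$ locally minimizes $V$ on $\mathcal C$, because both $V$ and $h$ increase with $x_2$ near $x_e$.

**Example 2 (Safety filter).** Let $n=3$, $g=I_3$, $V\equiv0$ and $a=1$. Take the globally stabilizing nominal input

$$
u_{nom}=(-2x_1+4x_3,\ -x_2,\ -x_3).
$$

The KKT conditions hold at $x_e$ with $(u,\delta,\lambda)=(0,0,1)$. With $Z=W=[\,e_1\ \ e_3\,]$,

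$$
M=I_2,\qquad K=\begin{bmatrix}-1&4\\0&-1\end{bmatrix}.
$$

By (7), every eigenvalue of $J_{cl}$ equals $-1$, so $x_e$ is asymptotically stable. Yet $v=e_1+e_3\in\mathcal T$ gives $v^{\mathsf T}Jv=2>0$, and the Claim predicts instability.

These examples account for the three differences between the Claim and Theorem 1(ii)–(iii). The rows $\sigma=\pm1$ show that $W$ cannot be replaced by $Z$. The row $\sigma=0$ shows that the inequality in (ii) must be strict, even when $G=I$. Example 2 shows that symmetry cannot be dropped from (iii).

**Remark III.3.** The argument in [12] fails after its equation (37). It takes $\mathcal T$ to lie in a weighted orthogonal complement of the CBF gradients, which is in general a different subspace. It also infers instability from the growth of a positive definite function along one direction. Chetaev's theorem requires growth at all nearby points where the function is positive.

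Outside the setting of Theorem 2, no verdict is claimed here when Assumption II.1 fails, or when the rightmost eigenvalues of $M^{-1}K$ lie on the imaginary axis.
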